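# On the Range of Validity of Bootstraps That Filter I.I.D. Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vector autoregressive sieve and related methods generate pseudo series by passing i.i.d. innovations through a linear filter. We study what such a *linear bootstrap* can achieve for nonlinear data when the filter, the innovation law and the number of innovation components are all free.

The statistics are finitely many sample autocovariances, or smooth scale-invariant functions of them such as cross-correlations. The process has fixed dimension, a continuous positive definite spectral density and asymptotically normal sample autocovariances. Consistent estimators of the spectral density and of the limiting covariance are assumed to be available. A bootstrap is called regular if its spectral density is uniformly consistent and its sample variance has error $o(n^{-1/4})$.

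We construct a regular linear bootstrap that is consistent whenever any regular one with filter length $o(n)$ is. For filters of any length, consistency of a regular linear bootstrap forces Bell-type inequalities on the fourth-order structure of the data. Up to a bounded set, the attainable fourth-order terms form a completely positive cone for autocovariances and the positive semidefinite cone for correlations. Two-state regime-switching models violate these restrictions. If the accuracy $n^{-1/4}$ is relaxed by any diverging factor, the restrictions for scale-invariant statistics disappear.

## 1. Introduction

Many bootstrap methods for time series estimate a linear filter and feed it with i.i.d. pseudo innovations. Kreiss, Paparoditis and Politis (2011) showed that the autoregressive sieve imitates a linear companion of the observed process. It therefore succeeds when the statistic has the same limit law under both. For sample autocovariances this law involves fourth-order cumulants, which the companion usually gets wrong.

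For univariate linear data, a single kurtosis parameter is missing. It can be estimated and built into the pseudo innovations; see Kreiss and Paparoditis (2012), Fragkeskou and Paparoditis (2018) and Krampe, Kreiss and Paparoditis (2018). For multivariate data, fourth-order terms affect even the cross-correlations of linear processes, and the vector sieve has a narrow range of validity (Meyer and Kreiss, 2015).

Work in the frequency domain has taken another route. Meyer, Paparoditis and Kreiss (2020) estimate the fourth-order term from subsamples and rescale the bootstrapped statistic. Meyer and Paparoditis (2021) do this for vector series, and Rademacher, Kreiss and Paparoditis (2026) for functional series. Meyer and Paparoditis motivate their procedure partly by the lack of a multivariate repair of the sieve, which leaves block methods as the only general way to resample the series.

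These negative findings concern particular algorithms. They leave open whether the obstacle is the choice of filter and innovations, or linearity itself. With more innovation components than observed series, one has arbitrarily many fourth-order parameters to adjust, so counting parameters does not decide the matter.

This paper treats all linear bootstraps at once, for a fixed number of lags and under Assumptions 1–3 below. The first three results concern regular bootstraps.

1. One procedure, the *pulse sieve*, has the largest range of validity among all regular linear bootstraps with filter length $o(n)$ (Theorem 3.1).
2. For autocovariances, consistency is possible if the fourth-order term is the covariance of a random spectral density whose mean is the true one. This is also necessary, for any filter length, up to a correction of at most $m(m+1)/2$ degrees of freedom, where $m$ is the dimension (Theorem 3.2(a), Corollary 3.3).
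3. For correlations, any excess over Bartlett's Gaussian covariance can be imitated, but only a bounded deficit. We determine the admissible deficits up to a factor $m(m+1)$, and exactly in two cases (Theorem 3.2(b), Corollary 3.4).
4. The rate $n^{-1/4}$ in the definition of regularity is critical. Just beyond it, a degenerate linear bootstrap is consistent for the correlations of every process satisfying our assumptions (Theorem 3.5).

The necessary conditions require only second moments of the pseudo innovations and only weak convergence of the bootstrap law. They hold even for a bootstrap that knows the true process.

Three ideas come from earlier work. Viewing a linear process as a superposition of pulses is classical in the theory of shot noise (Rice, 1944). Bickel and Bühlmann (1996) used rare, long pulses to show that limits of univariate linear processes can reproduce a path of an arbitrary ergodic process with probability $1/e$. The duality between hidden-variable representations and linear inequalities underlies both Bell's inequalities (Pitowsky, 1989) and the theory of completely positive matrices (Berman and Shaked-Monderer, 2003).

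Section 2 gives the assumptions and defines linear bootstraps. Section 3 presents the pulse sieve and the main results. Section 4 applies them to regime-switching models. All proofs are in the Appendix.

## 2. Preliminaries and basic results

Fix $m\ge1$ and a maximal lag $H\ge0$. Inequalities between matrices refer to the positive semidefinite order. Let $\mathcal S$ be the real space of integrable, $2\pi$-periodic, Hermitian $m\times m$ matrix functions with $F(-\lambda)=F(\lambda)^\top$. Integrals run over $[-\pi,\pi]$, and $\|F\|_1=\int\|F\|$.

For $F\in\mathcal S$, let $\gamma(F)\in\mathbb R^J$ list the distinct entries of the matrices $\int e^{ih\lambda}F(\lambda)\,d\lambda$, $0\le h\le H$. Each $u\in\mathbb R^J$ corresponds to a unique trigonometric polynomial $\Phi_u\in\mathcal S$ of degree at most $H$ with
$$u^\top\gamma(F)=\int\operatorname{tr}(\Phi_uF).$$
If $I_n$ is the periodogram matrix of $X_1,\dots,X_n$, then $\widehat\gamma=\gamma(I_n)$ is the vector of sample autocovariances.

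**Assumption 1.** The $\mathbb R^m$-valued process $(X_t)$ is centered and stationary. Its spectral density $f$ is continuous and positive definite, and $\sqrt n(\widehat\gamma-\gamma(f))\Rightarrow\mathcal N(0,\Sigma)$.

Write $\Sigma=\Sigma_1+\Sigma_2$. Here $\Sigma_1=\Sigma_1(f)$ is Bartlett's Gaussian term, the positive definite matrix given by
$$u^\top\Sigma_1u=4\pi\int\operatorname{tr}(\Phi_uf\Phi_uf),$$
and $\Sigma_2$ is the fourth-order term.

**Assumption 2.** There are estimators $0\le\widehat f\in\mathcal S$ and $\widehat\Sigma\ge0$ with $\sup_\lambda\|\widehat f-f\|\to0$ and $\widehat\Sigma\to\Sigma$ in probability.

Under their cumulant conditions, Theorem 3.10 of Meyer and Paparoditis (2021) provides $\widehat\Sigma$. Assumption 2 is needed only for our constructions.

**Assumption 3.** The map $g:\mathbb R^J\to\mathbb R^L$ is either the identity, or it is twice continuously differentiable near $\gamma(f)$ and scale invariant, meaning $g(cx)=g(x)$ for $c>0$.

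Auto- and cross-correlations and Yule–Walker coefficients are scale invariant. Let $\dot g$ be the Jacobian at $\gamma(f)$, and put $V=\dot g\Sigma\dot g^\top$ and $V_2=\dot g\Sigma_2\dot g^\top$. Scale invariance implies $\dot g\gamma(f)=0$.

A *pulse* is a centered random element $\xi$ of $\ell^2(\mathbb Z;\mathbb R^m)$ with $E\|\xi\|^2<\infty$. I.i.d. copies $\xi_s$ generate the stationary process
$$Y_t=\sum_{s\in\mathbb Z}\xi_s(t-s).\tag{2.1}$$
Its spectral density is $f_\xi=E\widehat\xi\,\widehat\xi^{\,*}$, where $\widehat a(\lambda)=(2\pi)^{-1/2}\sum_ja(j)e^{-ij\lambda}$.

The choice $\xi(j)=B_je$ gives the linear process $\sum_jB_je_{t-j}$, with i.i.d. innovations of any dimension. Conversely, every finitely supported pulse has this form.

**Definition 2.1.** A *linear bootstrap* selects, given the data, the law of a pulse $\xi^\star$ and generates $X_1^\star,\dots,X_n^\star$ by (2.1). Put $f^\star=f_{\xi^\star}$. The bootstrap is *consistent* if
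$$\sqrt n\,\{g(\widehat\gamma^\star)-g(\gamma(f^\star))\}\Rightarrow\mathcal N(0,V)\quad\text{in probability}.$$
It is *regular* if, in probability,
$$\sup_\lambda\|f^\star-f\|\to0\qquad\text{and}\qquad \frac1n\sum_{t=1}^n|X_t^\star|^2-E^\star|X_0^\star|^2=o_{P^\star}(n^{-1/4}).\tag{2.2}$$
It is *short* if $\xi^\star$ is supported in $[-\ell_n,\ell_n]$ for a deterministic sequence $\ell_n=o(n)$.

Given the first condition in (2.2), the second holds whenever $E^\star\|\xi^\star\|^4=o_P(\sqrt n)$. It also follows from consistency when $g$ is the identity.

The definition covers the stationary versions of the autoregressive and moving average sieves, with any i.i.d. pseudo innovations of finite variance. It does not cover block methods, or wild schemes that multiply each residual by its own random weight.

To compute the fourth-order term of (2.1), put
$$x(a,b)=\gamma\big(\tfrac12(\widehat a\,\widehat b^{\,*}+\widehat b\,\widehat a^{\,*})\big),\qquad x(a)=x(a,a),\qquad \Delta(\xi)=2E\,x(\xi,\xi')x(\xi,\xi')^\top .$$
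A prime denotes an independent copy. The map $x$ is symmetric and bilinear, with $|x(a,b)|\le c\|a\|\|b\|$.

Let $\eta_s(t)=\xi_s(t-s)1\{1\le t\le n\}$ be the observed part of the $s$-th pulse. The sample autocovariances of (2.1) satisfy
$$n\widehat\gamma=\sum_sx(\eta_s)+U,\qquad U=\sum_{s\ne t}x(\eta_s,\eta_t),\qquad \operatorname{Cov}U=\mathsf B_n-\sum_s\Delta(\eta_s).\tag{2.3}$$
Here $\mathsf B_n$ is the covariance of $n\widehat\gamma$ for a Gaussian process with spectral density $f_\xi$. The last identity follows by adding and subtracting the terms with $s=t$.

If $\xi$ is finitely supported and $E\|\xi\|^4<\infty$, the two parts of $n\widehat\gamma$ are uncorrelated, and
$$n\operatorname{Cov}\widehat\gamma\to\Sigma_1(f_\xi)+K(\xi),\qquad K(\xi)=\operatorname{Cov}x(\xi)-\Delta(\xi).\tag{2.4}$$
The matrix $K(\xi)$ is a contraction of the fourth cumulant of $\xi$. It is therefore additive over independent pulses and zero for Gaussian pulses. It is also continuous under $L^4$ convergence.

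## 3. The pulse sieve and the limits of linear bootstraps

### 3.1. The procedure

Let $\mathcal K_d$ denote the Fejér mean of degree $d$. For bounded $\psi\in\mathcal S$, let $\psi\xi$ be the pulse with Fourier transform $\psi\widehat\xi$.

Fix pulses $\vartheta_1,\vartheta_2,\dots$ such that $\vartheta_k$ is supported in $[-k,k]$, $\|\vartheta_k\|\le k$ and $f_{\vartheta_k}<\mathrm{Id}$. Choose them dense, in the Wasserstein metric of order four, among all pulses with finite fourth moment and $f_\xi\le\mathrm{Id}$. The proof of Theorem 3.1 shows that this is possible.

**Step I.** Put $d=\lceil\log n\rceil$, $\psi=\mathcal K_d(\widehat f^{1/2})$ and $f^\star=\psi^2$. Let $\dot g_\star$ be the Jacobian of $g$ at $\gamma(f^\star)$, and let $\widehat\Sigma_2=\widehat\Sigma-\Sigma_1(\widehat f)$.

**Step II.** Let $\widehat k$ be the smallest $k\le d$ that minimizes
$$\big\|\dot g_\star\{K(\psi\vartheta_k)-\widehat\Sigma_2\}\dot g_\star^\top\big\|.$$

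**Step III.** Let $\vartheta^\circ$ be an independent Gaussian pulse, supported in $[-\widehat k,\widehat k]$, with spectral density $\mathrm{Id}-f_{\vartheta_{\widehat k}}$. It exists by the matrix Fejér–Riesz factorization.

**Step IV.** Generate the pseudo series from $\xi^\star=\psi(\vartheta_{\widehat k}+\vartheta^\circ)$.

The result is a finite moving average of i.i.d. vectors whose dimension may grow with $n$. The procedure serves to identify what is attainable. We make no claim about its rate of convergence or its performance in small samples.

### 3.2. Bootstrap validity

Let $\mathcal R$ be the closure of
$$\{\dot gK(\xi)\dot g^\top:\ E\|\xi\|^4<\infty,\ f_\xi\le f\}.$$

**Theorem 3.1.** *Under Assumptions 1–3 the pulse sieve is regular and short, and the following are equivalent.*

1. *Some regular, short linear bootstrap is consistent.*
2. *$V_2\in\mathcal R$.*
3. *The pulse sieve is consistent.*

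To make this range explicit, and to cover filters of arbitrary length, we use two closed convex sets. With $F$ and $G$ denoting random elements of $\mathcal S$, define
$$\mathcal H(f)=\operatorname{cl}\{\operatorname{Cov}\gamma(F):\ F\ge0,\ EF=f,\ E\|F\|_1^2<\infty\},$$
$$\mathcal D(f)=\operatorname{cl}\{E\gamma(G)\gamma(G)^\top:\ E\,Gf^{-1}G\le f\}.$$
The constraints hold at almost every frequency. The first set contains the covariances that a hidden random spectral density can produce. The second is small:
$$\operatorname{tr}(\Sigma_1^{-1}D)\le m/2\qquad\text{for all }D\in\mathcal D(f)\text{ and all }H.\tag{3.1}$$

**Theorem 3.2.** *Let Assumptions 1–3 hold. The necessary conditions below apply to filters of any length.*

*(a) Let $g$ be the identity. If $\Sigma_2\in\mathcal H(f)$, the pulse sieve is consistent. If some regular linear bootstrap is consistent, then*
$$\Sigma_2+(m+1)D\in\mathcal H(f)\quad\text{for some }D\in\mathcal D(f).$$

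*(b) Let $g$ be scale invariant. If $V_2+m^{-1}\dot gD\dot g^\top\ge0$ for some $D\in\mathcal D(f)$, the pulse sieve is consistent. If some regular linear bootstrap is consistent, then*
$$V_2+(m+1)\dot gD\dot g^\top\ge0\quad\text{for some }D\in\mathcal D(f),$$
*and, for every $v\in\mathbb R^L$ and $\Phi=\Phi_{\dot g^\top v}$,*
$$v^\top V_2v\ge-\Big(\int\operatorname{tr}|f^{1/2}\Phi f^{1/2}|\Big)^2.\tag{3.2}$$

In particular, the pulse sieve is consistent for correlations whenever $V_2\ge0$.

The hidden variable in part (a) is nonnegative, and this yields Bell-type inequalities. Call a symmetric $J\times J$ matrix $W$ *copositive* if $\gamma(F)^\top W\gamma(F)\ge0$ for all $F\ge0$. Let $\lambda_+(W)$ be the positive part of the largest eigenvalue of $\Sigma_1^{1/2}W\Sigma_1^{1/2}$.

**Corollary 3.3.** *Let Assumptions 1 and 2 hold, and let $g$ be the identity. If some regular linear bootstrap is consistent, then every copositive $W$ satisfies*
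$$\operatorname{tr}(W\Sigma_2)\ \ge\ -\gamma(f)^\top W\gamma(f)-\frac{m(m+1)}2\,\lambda_+(W).\tag{3.3}$$
*Conversely, if $\operatorname{tr}(W\Sigma_2)\ge0$ for every copositive $W$, the pulse sieve is consistent.*

The right side of (3.3) depends on the process only through $f$. No choice of innovation dimension, innovation law or filter can lower it.

In two cases the necessary and the sufficient conditions coincide.

**Corollary 3.4.** *Let Assumptions 1–3 hold.*

*(a) Let $m=1$, let $g$ be real valued and scale invariant, and put $\Phi=\Phi_{\dot g^\top}$. A consistent regular linear bootstrap exists if and only if $V_2\ge-(\int|\Phi|f)^2$. For a sample autocorrelation of a white noise, at a nonzero lag, the condition reads*
$$V\ge1-4/\pi^2 .$$

*(b) Let $m=2$ and $f=\mathrm{Id}/(2\pi)$, and let the assumptions hold for every $H$. Suppose that the cross-correlations $\sqrt n\,\widehat\rho_{12}(h)$, $h\in\mathbb Z$, are asymptotically independent with variances $1-c_h$, where $c_h\ge0$. A consistent regular linear bootstrap for $(\widehat\rho_{12}(h))_{|h|\le H}$ exists for every $H$ if and only if*
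$$\sum_{h\in\mathbb Z}c_h\le1 .$$

### 3.3. Sparse pulses

The second condition in (2.2) cannot be weakened by any diverging factor.

**Theorem 3.5.** *Let $a_n\to\infty$ with $a_n=o(n^{1/4})$. There is a short linear bootstrap with the following properties under Assumptions 1 and 2. Its spectral density is uniformly consistent. Its sample variance has error $O_{P^\star}(a_nn^{-1/4})$. It is consistent for every scale-invariant $g$ satisfying Assumption 3.*

**Remark 3.6.** In (2.3), Bartlett's term comes from collisions between different pulses. If $N$ short pulses are scattered over $n$ time points, the sample variance has relative error $N^{-1/2}$, and collisions cease once $N\ll\sqrt n$. This explains the exponent $1/4$. The pseudo series of Theorem 3.5 vanishes at most time points, so it is not a practical proposal.

## 4. Examples

Let $(S_t)$ be a stationary symmetric Markov chain on $\{-1,1\}$ with $ES_0S_h=r^{|h|}$, where $0\le r<1$. Put $\tau=(1+r)/(1-r)$. Let $(\varepsilon_t)$ be i.i.d. standard normal, of the appropriate dimension, and independent of all chains used. The processes below mix geometrically and have all moments, so Assumptions 1 and 2 hold.

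**Example 4.1 (a switching moving average).** The process $X_t=\varepsilon_t+S_t\varepsilon_{t-1}$ is a white noise with variance 2. For $(\widehat\gamma(0),\widehat\gamma(1))$, expanding the products gives
$$\Sigma_1=\operatorname{diag}(8,4),\qquad\Sigma_2=\operatorname{diag}(4,\,1+2r+\tau).$$
The matrix $W=\operatorname{diag}(1,-1)$ is copositive, and (3.3) becomes $\tau+2r\le15$.

For $r\ge0.9$, therefore, no linear bootstrap with a uniformly consistent spectral density is consistent for this pair. Since $\Sigma_2\ge0$, the pulse sieve is nevertheless consistent for $\widehat\rho(1)$ at every $r$.

**Example 4.2 (volatilities that move together).** Let $u_{i,t}=\sigma_{i,t}\varepsilon_{i,t}$ for $1\le i\le m$. Suppose that the $\sigma_{i,t}^2$ have mean one and are functions of a stationary, irreducible, aperiodic finite Markov chain. Suppose also that all their auto- and cross-covariances are nonnegative. Let $X$ be a finite linear filter of $u$ with nonsingular transfer function.

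Write $\alpha=(i,t)$. The variance of a symmetric quadratic form $\sum a_{\alpha\beta}u_\alpha u_\beta$ exceeds its Gaussian value by
$$\operatorname{Var}\Big(\sum a_{\alpha\alpha}\sigma_\alpha^2\Big)+2\sum a_{\alpha\beta}^2\operatorname{Cov}(\sigma_\alpha^2,\sigma_\beta^2)\ge0 .$$
Hence $\Sigma_2\ge0$. The pulse sieve is consistent for any finite set of auto- and cross-correlations of $X$.

**Example 4.3 (volatilities that move in opposition).** For $0<\delta<1$, let
$$X_{1,t}=(1+\delta S_t)^{1/2}\varepsilon_{1,t},\qquad X_{2,t}=(1-\delta S_t)^{1/2}\varepsilon_{2,t}.$$
Corollary 3.4(b) applies with $c_h=\delta^2r^{|h|}$. A consistent regular linear bootstrap exists for every finite section of the cross-correlogram exactly when $\delta^2\tau\le1$. For $\delta=1/2$, this means that a regime lasts at most five periods on average.

## 5. Appendix: Proofs

The letter $c$ denotes constants that do not depend on $n$. We write $\langle a,b\rangle_\Phi=\int\widehat a^{\,*}\Phi\widehat b$, so that $u^\top x(a,b)=\langle a,b\rangle_{\Phi_u}$. Three known results are used.

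**(T1)** (Kallenberg, 2002, Theorem 15.28.) Let $Y_{n,s}$ be row-wise independent, uniformly negligible random vectors. Suppose that $\sum_sY_{n,s}-b_n$ converges in law for some constants $b_n$. Then the limit is infinitely divisible, with Gaussian covariance $\mathsf a$ and Lévy measure $\nu$, say. For every $\kappa>0$ with $\nu\{|y|=\kappa\}=0$,
$$\sum_sP(|Y_{n,s}|>\kappa)\to\nu\{|y|>\kappa\},\qquad \sum_s\operatorname{Cov}\big(Y_{n,s}1\{|Y_{n,s}|\le\kappa\}\big)\to\mathsf a+\int_{|y|\le\kappa}yy^\top d\nu .$$
If the limit is zero, then also $\sum_sEY_{n,s}1\{|Y_{n,s}|\le1\}-b_n\to0$.

The constants $b_n$ are covered by splitting them into negligible deterministic summands. Our rows are countable, but their tails can be made arbitrarily small in $L^1$.

**(T2)** (Giné, Latała and Zinn, 2000.) Let $h_{st}=h_{ts}$ be completely degenerate kernels of independent variables $\eta_s,\eta_t$. With all sums over $s\neq t$,
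$$E\Big(\sum h_{st}\Big)^4\le c\Big\{\Big(\sum Eh_{st}^2\Big)^2+\sum_sE\Big(\sum_tE(h_{st}^2\mid\eta_s)\Big)^2+\sum Eh_{st}^4\Big\}.$$

**(T3)** (Chen and Shao, 2004, Theorem 2.6.) Let $Y_t$ be centered and $R$-dependent, $R\ge1$, with $\operatorname{Var}\sum Y_t=1$. The Kolmogorov distance of $\sum Y_t$ from $\mathcal N(0,1)$ is at most $cR^2\sum E|Y_t|^3$.

### 5.1. From weak convergence to a covariance identity

Suppose that a regular linear bootstrap is consistent. Pass to a subsequence along which the convergences in Definition 2.1 hold almost surely, and fix an outcome. This gives deterministic pulse laws $\xi=\xi^{(n)}$ whose spectral densities $f_n$ tend to $f$ uniformly. Further subsequences are taken without comment.

Let $\dot g_n$ be the Jacobian at $\gamma(f_n)$. Since the $f_n$ are uniformly bounded,
$$E\|\eta_s\|^2\le c,\qquad\sum_sE\|\eta_s\|^2\le cn,\qquad\sum_sE(a^\top\eta_s)^2\le c\|a\|^2 .\tag{5.1}$$

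**Proposition 5.1.** *There is a sequence $\kappa_n\to\infty$, which can be taken to grow arbitrarily slowly, such that $\zeta_s=\eta_s1\{|\dot g_nx(\eta_s)|\le\kappa_n\sqrt n\}$ satisfies*
$$\sum_sE\|\eta_s-\zeta_s\|^2=o(n),\qquad\sum_sP(\zeta_s\ne\eta_s)\to0,\tag{5.2}$$
*and*
$$V_2=C-\dot g\Delta\dot g^\top,\qquad C=\lim\frac1n\sum_s\operatorname{Cov}\big(\dot g_nx(\zeta_s)\big),\qquad\Delta=\lim\frac1n\sum_s\Delta(\eta_s).\tag{5.3}$$

*Proof.* **Step 1: large pulses carry little energy.** Put $e_s=\|\eta_s\|^2$ and $b_n=n^{3/4}$. By (5.1), $E|U|^2\le cn$. Regularity and (2.3) therefore give $\sum_s(e_s-Ee_s)=o_P(b_n)$. Apply (T1) to $e_s/b_n$, and use $\sum_s(Ee_s)^2\le cn$. This yields
$$\sum_sEe_s^21\{e_s\le b_n\}=o(b_n^2),\qquad\sum_sEe_s1\{e_s>b_n\}=o(b_n).$$
Consequently
$$\sum_sEe_s1\{e_s>\sqrt n\}\le o(b_n^2)/\sqrt n+o(b_n)=o(n).\tag{5.4}$$

Since $|x(\eta_s)|\le ce_s$, splitting at $e_s=b_n$ also gives $\sum_s\{x(\eta_s)-Ex(\eta_s)\}=o_P(b_n)$. The bias of $\widehat\gamma^\star$ is $O(1/n)$. Hence $\widehat\gamma^\star-\gamma(f_n)=o_P(n^{-1/4})$, and Taylor's formula turns consistency into
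$$L_n+U_n\Rightarrow\mathcal N(0,V),\qquad L_n=\frac{\dot g_n}{\sqrt n}\sum_s\{x(\eta_s)-Ex(\eta_s)\},\qquad U_n=\frac{\dot g_nU}{\sqrt n}.$$

**Step 2: $|U_n|^2$ is uniformly integrable.** Let $\eta_s^\circ$ be the centered version of $\eta_s1\{e_s\le\sqrt n\}$, and let $U^\circ$ be $U$ computed from the $\eta_s^\circ$. These variables also satisfy (5.1). By symmetry of $x$,
$$U-U^\circ=\sum_{s\ne t}x(\eta_s-\eta_s^\circ,\ \eta_t+\eta_t^\circ).$$
By (5.1) and (5.4), its second moment is at most $c\sum_sE\|\eta_s-\eta_s^\circ\|^2=o(n)$.

Next, $\|\eta_s^\circ\|^2\le4\sqrt n$. For each coordinate of $U^\circ$, the three terms in (T2) are therefore $O(n^2)$, $O(n^{3/2})$ and $O(n^2)$. So $U^\circ/\sqrt n$ is bounded in $L^4$, which proves the claim.

**Step 3: the two parts separate.** Both $U_n$ and $L_n$ are tight. We may assume that $\operatorname{Cov}U_n\to V_U$ and that $L_n\Rightarrow L_\infty$, with characteristic function $\chi$. Fix $v$ so small that $\chi(v)\ne0$.

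Let $Y_s$ be the $s$-th summand of $v^\top L_n$, and put
$$\varphi_s=Ee^{iY_s},\qquad\beta_s=\varphi_s^{-1}E(e^{iY_s}\eta_s).$$
Then $\sup_s|\varphi_s-1|\to0$ and $\sum_s(1-|\varphi_s|^2)\le-\log\prod_s|\varphi_s|^2\le c$. Since $\eta_s$ is centered, every real $a$ satisfies
$$|a^\top\beta_s|^2\le c\,(1-|\varphi_s|^2)\,E(a^\top\eta_s)^2 .$$
With (5.1) and the Cauchy–Schwarz inequality, this gives $\|\sum_s\beta_s\|\le c$ and $\sum_s\|\beta_s\|^2\le c$. Extend $x$ complex bilinearly. By independence,
$$E\big(e^{iv^\top L_n}U_n\big)=n^{-1/2}\Big(\prod_r\varphi_r\Big)\dot g_n\sum_{s\ne t}x(\beta_s,\beta_t)\to0 .$$

Now expand $e^{iv^\top U_n}$ to second order inside $Ee^{iv^\top(L_n+U_n)}$. By Step 2 and the tightness of $L_n$, both the remainder and $E\{(e^{iv^\top L_n}-1)(v^\top U_n)^2\}$ are $o(|v|^2)$ as $v\to0$, uniformly in $n$. Therefore
$$e^{-v^\top Vv/2}=\chi(v)-\tfrac12v^\top V_Uv+o(|v|^2).$$
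It follows that $L_\infty$ has the finite covariance matrix $V-V_U$.

**Step 4: conclusion.** Apply (T1) to the vectors $\dot g_nx(\eta_s)/\sqrt n$. As $\kappa\to\infty$, the two limits in (T1) tend to zero and to $\operatorname{Cov}L_\infty$, respectively. A diagonal choice of $\kappa_n$ gives $C=V-V_U$ and the second part of (5.2). The first part follows from (5.4).

Finally, uniform convergence of $f_n$ gives $\mathsf B_n/n\to\Sigma_1$. So $V_U=\dot g(\Sigma_1-\Delta)\dot g^\top$ by (2.3), and (5.3) follows. $\square$

A long pulse is seen only in part, so we group the observed parts by their index modulo $n$. For $1\le r\le n$, put
$$F_r=\sum_{k\in\mathbb Z}\widehat\zeta_{r+kn}\,\widehat\zeta_{r+kn}^{\,*}.$$
We claim that for every trigonometric polynomial $\Psi\in\mathcal S$,
$$\frac1n\sum_{r=1}^n\Big|\int\operatorname{tr}\Psi(EF_r-f)\Big|^2\to0,\tag{5.5}$$
and that the same holds with $\eta$ in place of $\zeta$.

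Indeed, for fixed $r$ the windows $[1-r-kn,\,n-r-kn]$ partition $\mathbb Z$. Hence all terms in (5.5) are bounded. A pair of indices $j,j+h$ is separated by at most $|h|$ of these $n$ partitions. In the version with $\eta$, the lag-$h$ coefficient of $EF_r$ thus differs from that of $f_n$ by at most $|h|E\|\xi\|^2/n$ on average over $r$. By (5.2), truncation adds an average error $o(1)$.

**Lemma 5.2.** *The matrix $\Delta$ in (5.3) lies in $(m+1)\mathcal D(f)$. If $u^\top\gamma(f)=0$, then*
$$u^\top\Delta u\le\Big(\int\operatorname{tr}|f^{1/2}\Phi_uf^{1/2}|\Big)^2 .$$

*Proof.* Put $\Phi=\Phi_u$ and write $\langle a,b\rangle_\Phi=\sum_{j,k}a(j)^\top A_{j-k}b(k)$, where $A_h=0$ for $|h|>H$. Define
$$z(j)=\tfrac12\sum_k\{\xi(j)^\top A_{j-k}\xi'(k)+\xi'(j)^\top A_{j-k}\xi(k)\}.$$
Let $w_s$ be the indicator of $[1-s,n-s]$. Then $u^\top\Delta(\eta_s)u=2E\langle w_s\xi,w_s\xi'\rangle_\Phi^2$. At most $2H$ windows separate a pair $j,k$ with $|j-k|\le H$, so
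$$\sum_s\Big|\langle w_s\xi,w_s\xi'\rangle_\Phi-\sum_jw_s(j)z(j)\Big|\le c\|\xi\|\|\xi'\| .$$
Let $k_n$ be the Fejér kernel, normalized as a probability density. Parseval's identity gives
$$\frac1n\sum_su^\top\Delta(\eta_s)u=2\int k_n(\omega)\,E\Big|\sum_jz(j)e^{-ij\omega}\Big|^2d\omega+o(1).$$

Let the subscripts $\pm$ denote evaluation at $\lambda\pm\omega/2$, and put
$$N(\lambda)=\tfrac12\big(\widehat\xi'_+\widehat\xi_-^{\,*}+\widehat\xi_+\widehat\xi_-'^{\,*}\big).$$
Then
$$\sum_jz(j)e^{-ij\omega}=\int\operatorname{tr}\{\Phi(\lambda+\omega/2)N(\lambda)\}\,d\lambda=\int\operatorname{tr}(\Phi N)+O(|\omega|\,\|\xi\|\|\xi'\|).$$
Since $N(-\lambda)=N(\lambda)^\top$, we can write $N=G_1+iG_2$ with $G_1,G_2\in\mathcal S$. These satisfy
$$\Big|\int\operatorname{tr}(\Phi N)\Big|^2=\sum_l\{u^\top\gamma(G_l)\}^2,\qquad\sum_lG_lf^{-1}G_l=\tfrac12(Nf^{-1}N^*+N^*f^{-1}N).$$

Fix $\epsilon>0$, and put $a=f^{-1/2}\widehat\xi_+$ and $b=f^{-1/2}\widehat\xi_-$. For small $|\omega|$ and large $n$, both $Eaa^*$ and $Ebb^*$ are at most $(1+\epsilon)\mathrm{Id}$. Hence $P=Eab^\top$ has operator norm at most $1+\epsilon$. For $M=f^{-1/2}Nf^{-1/2}$, independence gives
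$$EMM^*=\tfrac12\big(E|b|^2\,Eaa^*+PP^*\big)\le\tfrac12(m+1)(1+\epsilon)^2\,\mathrm{Id}.$$
The same bound holds for $EM^*M$. Thus
$$2E\sum_l\gamma(G_l)\gamma(G_l)^\top\in(m+1)(1+\epsilon)^2\,\mathcal D(f).$$
The kernel $k_n$ concentrates at zero, and $\mathcal D(f)$ is closed and convex. This proves the first assertion.

For the second, choose a trigonometric polynomial $\Psi\in\mathcal S$ with $\Psi_\pm=(\Psi\pm\Phi)/2\ge0$. Nonnegative operators satisfy $\|A-B\|_{HS}^2\le(\operatorname{tr}A)^2+(\operatorname{tr}B)^2$. Apply this to the forms $\Psi_\pm$, conjugated by the square root of the covariance operator of $\eta_s$. We get
$$E\langle\eta_s,\eta_s'\rangle_\Phi^2\le\big(E\langle\eta_s,\eta_s\rangle_{\Psi_+}\big)^2+\big(E\langle\eta_s,\eta_s\rangle_{\Psi_-}\big)^2 .$$
Within each residue class modulo $n$, bound the sum of squares by the square of the sum. Then (5.5) and $\int\operatorname{tr}\Phi f=0$ give
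$$u^\top\Delta u\le2\Big(\int\operatorname{tr}\Psi_+f\Big)^2+2\Big(\int\operatorname{tr}\Psi_-f\Big)^2=\Big(\int\operatorname{tr}\Psi f\Big)^2 .$$
Let $\Psi$ approach $f^{-1/2}|f^{1/2}\Phi f^{1/2}|f^{-1/2}$ uniformly from above. $\square$

### 5.2. Pulses with a prescribed fourth-order term

Let $F\ge0$ be random with $E\|F\|_1^2<\infty$, and let $b_1,\dots,b_m$ be the columns of $F^{1/2}$. They are Fourier transforms of real sequences. With independent random signs $\epsilon_{kj}$, define a pulse by
$$\widehat\xi(\lambda)=\ell^{-1/2}\sum_{k=0}^{\ell-1}\sum_{j=1}^m\epsilon_{kj}\,e^{-iN(km+j)\lambda}\,b_j(\lambda).\tag{5.6}$$
Then $f_\xi=EF$ and $\|\xi\|^2\le\ell m\int\operatorname{tr}F$.

As $N\to\infty$, products of different summands vanish by the Riemann–Lebesgue lemma. Dominated convergence gives, in $L^2$,
$$x(\xi)\to\gamma(F),\qquad\langle\xi,\xi'\rangle_\Phi\to\frac1\ell\sum_{k,j}\epsilon_{kj}\epsilon'_{kj}\int b_j^*\Phi b_j'.\tag{5.7}$$
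The second limit has second moment $O(1/\ell)$. Hence $K(\xi)\to\operatorname{Cov}\gamma(F)$ when first $N\to\infty$ and then $\ell\to\infty$.

**Lemma 5.3.** *(a) If $g$ is the identity, then $\mathcal H(f)\subset\mathcal R$.*

*(b) Let $g$ be scale invariant. If $M\in\mathcal R$, $B$ is symmetric and $\dot gB\dot g^\top\ge M$, then $\dot gB\dot g^\top\in\mathcal R$.*

*(c) Let $g$ be scale invariant. Then $-m^{-1}\dot gD\dot g^\top\in\mathcal R$ for every $D\in\mathcal D(f)$.*

*Proof.* Part (a) has just been shown.

For (b), write $\dot gB\dot g^\top-M=\dot gC_0\dot g^\top$ with $C_0\ge0$. Let $G$ be a bounded, centered random trigonometric polynomial with $\operatorname{Cov}\gamma(G)=C_0$. Given $\epsilon>0$, let
$$F=\epsilon f/p+G/\sqrt p\quad\text{with probability }p,\qquad F=0\quad\text{otherwise}.$$
For small $p$ we have $F\ge0$ and $EF=\epsilon f$. Since $\dot g\gamma(f)=0$, the vector $\dot g\gamma(F)$ has covariance $\dot gC_0\dot g^\top$.

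Take a pulse $\xi$ with $f_\xi\le f$ and $\dot gK(\xi)\dot g^\top$ close to $M$. Add to $\sqrt{1-\epsilon}\,\xi$ an independent pulse (5.6) built from $F$. The sum has spectral density at most $f$. By additivity of $K$, part (b) follows as $\epsilon\to0$.

For (c), we may take $D=E\gamma(G)\gamma(G)^\top$ with $EGf^{-1}G\le f$, since $\mathcal R$ is closed. Let $b_j$ be the columns of $f^{1/2}$. Let $v_1,\dots,v_m$ be Fourier transforms of independent Gaussian pulses, where $v_j$ has the same second moments as $Gf^{-1}b_j$. Define
$$\widehat\rho=2^{-1/2}\sum_j\epsilon_je^{-iNj\lambda}b_j,\qquad\widehat\upsilon=2^{-1/2}\sum_je^{-iNj\lambda}v_j .$$
Then $f_\rho=f/2$ and $f_\upsilon=\frac12EGf^{-1}G\le f/2$. Let $\xi=\rho/\sqrt p$ with probability $p$, and $\xi=\upsilon$ otherwise. Thus $f_\xi\le f$.

Take $u$ in the range of $\dot g^\top$ and put $\Phi=\Phi_u$. As $N\to\infty$, $\langle\rho,\rho\rangle_\Phi\to\frac12\int\operatorname{tr}\Phi f=0$, uniformly in the signs. Expanding (2.4) and using $K(\upsilon)=0$, we obtain
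$$u^\top K(\xi)u=-4E\langle\rho,\upsilon\rangle_\Phi^2-2E\langle\rho,\rho'\rangle_\Phi^2+O(p)+o(1).$$
The $O(p)$ term is uniform in $N$, and the $o(1)$ term refers to $N\to\infty$ with $p$ fixed. By independence and the Cauchy–Schwarz inequality,
$$4E\langle\rho,\upsilon\rangle_\Phi^2\ge\sum_jE\Big(\int b_j^*\Phi Gf^{-1}b_j\Big)^2\ge\frac1mE\Big(\int\operatorname{tr}\Phi G\Big)^2=\frac{u^\top Du}m .$$
Let $N\to\infty$ and then $p\to0$, along subsequences. This produces $M\in\mathcal R$ with $M\le-m^{-1}\dot gD\dot g^\top$. Part (b) completes the proof. $\square$

### 5.3. Proofs of the main results

**Proof of Theorem 3.1.** *Existence of the $\vartheta_k$.* Take a pulse with finite fourth moment and $f_\xi\le\mathrm{Id}$. Replace it by its conditional expectation given a finite $\sigma$-field. Then multiply by the weights $(1-|j|/k)_+$, and finally by $1-\epsilon$. By Jensen's inequality the first two operations preserve $f_\xi\le\mathrm{Id}$, and the last makes it strict. Each can be made arbitrarily small in $L^4$. Choose a countable dense set of the resulting laws, and insert zero pulses in the enumeration to meet the bounds in $k$.

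*Properties of the sieve.* The sieve is short by construction, and $\psi\to f^{1/2}$ uniformly in probability. With probability tending to one, $X^\star$ is $O(d)$-dependent with sixth moments at most $d^c$. By (2.4),
$$n\operatorname{Cov}^\star\widehat\gamma^\star=\Sigma_1(f^\star)+K(\psi\vartheta_{\widehat k})+O(d^c/n).$$
In particular $\widehat\gamma^\star-\gamma(f^\star)=O_{P^\star}(d^c/\sqrt n)$. So the sieve is regular, and its root equals $\sqrt n\,\dot g_\star(\widehat\gamma^\star-E^\star\widehat\gamma^\star)+o_{P^\star}(1)$. This also proves that 3 implies 1.

*2 implies 3.* For fixed $k$, the criterion in Step II converges in probability to
$$\|\dot gK(f^{1/2}\vartheta_k)\dot g^\top-V_2\|.$$
By density and statement 2, the infimum of these limits is zero. Hence the minimized criterion tends to zero, and the covariance of the linearized root tends to $V$. Apply (T3) in directions with positive limiting variance and Chebyshev's inequality in the others. The Cramér–Wold device gives consistency.

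*1 implies 2.* Apply Proposition 5.1 with $\kappa_n^2\ell_n=o(n)$. Of the $\eta_s$, there are $n-O(\ell_n)$ that are shifts of a complete pulse. At most $O(\ell_n)$ others are not identically zero; call these edge terms.

Let $\zeta=\xi1\{|\dot g_nx(\xi)|\le\kappa_n\sqrt n\}$. By (5.2), $E\|\xi-\zeta\|^2\to0$. Multiply $\zeta$ by a random sign, which centers it and changes neither $x(\zeta)$ nor $\Delta(\zeta)$. Then $f_\zeta\le f_n\le(1+o(1))f$, and (5.3) becomes
$$V_2=\operatorname{Cov}(\dot g_nx(\zeta))-\dot g\Delta(\zeta)\dot g^\top+E_n+o(1),\tag{5.8}$$
where $E_n\ge0$ is the contribution of the edge terms to $C$. All terms in (5.8) are bounded.

Suppose that $g$ is the identity. Then $|x(\eta_s)|\le c\|\xi_s\|^2\le c|x(\xi_s)|$. Moreover $E|x(\zeta)|^2\le c$, and $nP(|x(\xi)|>\kappa_n\sqrt n)\to0$ by (5.2). Each edge term therefore satisfies $E|x(\zeta_s)|^2\le c\kappa_n^2$, so $E_n\to0$. Thus $K(\zeta)\to\Sigma_2$. Rescaling $\zeta$ by a factor $1-o(1)$ proves statement 2.

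Suppose that $g$ is scale invariant. The difficulty is that $\operatorname{Cov}x(\zeta)$ may diverge, so $\dot g_n$ cannot simply be replaced by $\dot g$. By dominated convergence, we may truncate $\|\zeta\|$ at a sufficiently high level without affecting (5.8).

Let $\Pi$ be the orthogonal projection on the range of $\dot g$, so that $\Pi V_2\Pi=V_2$. There is a trigonometric polynomial $G$, depending linearly on $x(\zeta)$, with
$$\dot g\gamma(G)=(\Pi\dot g_n-\dot g)x(\zeta),\qquad\pm G\le\epsilon_n\|\zeta\|^2f,$$
for deterministic $\epsilon_n\to0$. Put $F=\epsilon_n\|\zeta\|^2f+G\ge0$. Let $\zeta^+$ be the sum of $\zeta$ and the pulse (5.6) built from this $F$, with $\ell=1$ and new signs. Then
$$f_{\zeta^+}=f_\zeta+EF\le(1+o(1))f,\qquad E\|\zeta^+-\zeta\|^2\to0 .$$
The second relation gives $\Delta(\zeta^+)-\Delta(\zeta)\to0$. As in (5.7), taking $N=N_n$ large makes $\dot gx(\zeta^+)-\Pi\dot g_nx(\zeta)$ tend to zero in $L^2$. Therefore
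$$V_2=\dot gK(\zeta^+)\dot g^\top+\Pi E_n\Pi+o(1).$$
Rescale $\zeta^+$ and pass to a subsequence. This gives $M\in\mathcal R$ with $M\le V_2$, and Lemma 5.3(b) yields statement 2. $\square$

**Proof of (3.1).** Choose a basis $u_i$ with $u_i^\top\Sigma_1u_j=\delta_{ij}$. The functions $\Psi_i=f^{1/2}\Phi_{u_i}f^{1/2}$ are orthogonal in $L^2$, with squared norm $1/(4\pi)$. Put $\widetilde G=f^{-1/2}Gf^{-1/2}$, so that $E\widetilde G^2\le\mathrm{Id}$. Bessel's inequality gives
$$\operatorname{tr}(\Sigma_1^{-1}D)=\sum_iE\Big(\int\operatorname{tr}\Psi_i\widetilde G\Big)^2\le\frac1{4\pi}\int\operatorname{tr}E\widetilde G^2\le\frac m2.\qquad\square$$

**Proof of Theorem 3.2.** Both sufficient conditions follow from Lemma 5.3 and Theorem 3.1. The necessary conditions in (b) follow from (5.3), from $C\ge0$ and from Lemma 5.2. It remains to show that $C\in\mathcal H(f)$ when $g$ is the identity.

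Let $F^{(n)}$ be $F_r$ with $r$ drawn uniformly from $\{1,\dots,n\}$. By independence of the $\zeta_s$ and by (5.5),
$$\operatorname{Cov}\gamma(F^{(n)})\to C .$$
Every Fourier coefficient of $EF^{(n)}$ tends to that of $f$. Also $E\|F^{(n)}\|_1^2\le c$, because $F^{(n)}\ge0$ and $\int\operatorname{tr}F^{(n)}$ is a sum of coordinates of $\gamma(F^{(n)})$.

For fixed $d$, the function $f_{n,d}=\mathcal K_dEF^{(n)}$ tends uniformly to $\mathcal K_df$. Put
$$T=f^{1/2}f_{n,d}^{-1/2},\qquad\widetilde F=T(\mathcal K_dF^{(n)})T^* .$$
Then $\widetilde F\in\mathcal S$, $\widetilde F\ge0$ and $E\widetilde F=f$. Moreover
$$|\gamma(\widetilde F)-\gamma(F^{(n)})|\le(\epsilon_d+o(1))\,\|F^{(n)}\|_1,$$
where $\epsilon_d\to0$ as $d\to\infty$. Let $n\to\infty$ and then $d\to\infty$. $\square$

**Proof of Corollary 3.3.** If $EF=f$, $F\ge0$ and $W$ is copositive, then
$$0\le E\gamma(F)^\top W\gamma(F)=\operatorname{tr}\{W\operatorname{Cov}\gamma(F)\}+\gamma(f)^\top W\gamma(f).$$
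By (3.1), $\operatorname{tr}(WD)\le m\lambda_+(W)/2$. Theorem 3.2(a) now gives (3.3).

For the converse, the bipolar theorem places $\Sigma_2$ in the closed convex cone generated by the matrices $\gamma(F_0)\gamma(F_0)^\top$, with $F_0\ge0$ bounded. Let
$$F=F_0/\sqrt p\quad\text{with probability }p,\qquad F=(f-\sqrt pF_0)/(1-p)\quad\text{otherwise}.$$
For small $p$ we have $F\ge0$ and $EF=f$. As $p\to0$, $\operatorname{Cov}\gamma(F)\to\gamma(F_0)\gamma(F_0)^\top$. The closed convex set $\mathcal H(f)$ thus contains all generating rays, and hence the whole cone. $\square$

**Proof of Corollary 3.4.** In (a), necessity is (3.2). For sufficiency, take $G=\operatorname{sign}(\Phi)f$ in Theorem 3.2(b). For a white noise, $\Phi f=\cos(h\lambda)/(2\pi)$. Hence $\int|\Phi|f=2/\pi$ and $V_2=V-1$.

In (b), $V_2=-\operatorname{diag}(c_h)$. Apply (3.2) with $v_h=1-|h|/(H+1)$. Then $\Phi$ has zero diagonal, and both off-diagonal entries equal $w/2$, where $w=\sum_hv_he^{ih\lambda}\ge0$. The integral in (3.2) equals $\int w/(2\pi)=1$. Hence $\sum_hv_h^2c_h\le1$, and letting $H\to\infty$ gives necessity.

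For sufficiency, let $T$ be a random integer with $P(T=h)=c_h$ for $|h|\le H$ and the remaining mass at $H+1$. Let $\xi$ have a single nonzero entry, equal to $\pm\sqrt2$ with a random sign. With probability $1/2$ this entry lies in component 1 at time $T$. Otherwise it lies in component 2 at time 0.

Then $f_\xi=f$ and $\dot gx(\xi)=0$. For arbitrary $v$, put $v_{H+1}=0$. The variable $v^\top\dot gx(\xi,\xi')$ is zero if the two pulses use the same component, and is distributed as $\pm v_T$ otherwise. Hence $\dot gK(\xi)\dot g^\top=-\operatorname{diag}(c_h)$, and Theorem 3.1 applies. $\square$

**Proof of Theorem 3.5.** Put $d=\lceil a_n\rceil+H$, $f^\star=\mathcal K_d\widehat f$ and $p=n^{-1/2}a_n^{-2}$. Let $Z$ be a uniformly chosen column of $\sqrt J\,\widehat\Sigma^{1/2}$, with a random sign. It is centered with covariance $\widehat\Sigma$. Let $G_Z\in\mathcal S$ be the trigonometric polynomial of degree at most $H$ with $\gamma(G_Z)=Z$.

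With probability tending to one,
$$F_Z=f^\star/p+G_Z/\sqrt p$$
is positive definite for all values of $Z$. On the complementary event, use any finitely supported pulse. By the Fejér–Riesz theorem, $F_Z=\sum_{j=1}^m\widehat b_j\widehat b_j^{\,*}$ for real sequences $b_j$ of length $d+1$.

With probability $p$, let $\xi^\star$ be the concatenation of $b_1,\dots,b_m$, with independent random signs and separated by $H$ zeros. Otherwise let $\xi^\star=0$. Then $f_{\xi^\star}=f^\star$, which is uniformly consistent. A nonzero pulse has length $O(a_n)$ and satisfies $x(\xi^\star)=\gamma(F_Z)$.

The probability that two nonzero pulses come within distance $H$ of each other in the sample, or that one crosses its boundary, is
$$O(np^2a_n+pa_n)\to0 .$$
Outside this event, let $N$ be the number of nonzero pulses in the sample. Then
$$\widehat\gamma^\star=\frac N{np}\Big(\gamma(f^\star)+\frac{\sqrt p}N\sum_{i=1}^NZ_i\Big),\qquad\frac N{np}=1+O_{P^\star}\big((np)^{-1/2}\big).$$
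Since $(np)^{-1/2}=a_nn^{-1/4}\to0$, the sample variance has the stated accuracy.

Scale invariance removes the factor $N/(np)$ from $g(\widehat\gamma^\star)$. By Taylor's formula, the bootstrap root equals
$$\dot g\,N^{-1/2}\sum_{i=1}^NZ_i+o_{P^\star}(1).$$
The $Z_i$ are i.i.d., independent of $N$, and bounded by a quantity that is $O_P(1)$. Their covariance tends to $\Sigma$, and $N\to\infty$. The Lindeberg theorem gives the limit $\mathcal N(0,V)$. $\square$
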